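\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\def\norm#1{\left\Vert#1\right\Vert}
\def\I{{\mathbb I}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\def\dist{\mathrm{dist}}
\def\Lip{\mathrm{Lip}}

\begin{document}

\begin{frontmatter}

\title{Can Borel dimensionality reduction be made continuous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Borel isomorphism moves any classification problem to the real line, where the $k$-NN classifier solves it consistently. How much of this survives if the reduction has to be continuous? As our first main result, we construct a single function $\R^d\to\R$, as close to being Lipschitz as desired, after which the $k$-NN classifier is consistent under every distribution having a density on a submanifold of positive dimension. A randomized version is universally consistent. As our second main result, we determine how thinly the data may be spread before every fixed $\alpha$-H\"older reduction $\R^d\to\R^m$, $m<d$, breaks down. The critical codimension of the distribution is $m(1-\alpha)$ for $\alpha\geq 1/2$. For $\alpha\leq 1/2$, it is $m/2$ if $m$ is even and $(m+1)/2-\alpha$ if $m$ is odd.
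\end{abstract}

\end{frontmatter}

\section{Introduction}

A common way to apply the $k$-NN classifier to high-dimensional data is to map the domain to a space of lower dimension,
\[f\colon\R^d\to\R^m,\qquad m<d,\]
and to look for the neighbours there. Pestov \cite{pestov:13} observed that, as far as consistency is concerned, this need not cost anything. If $f$ is a Borel isomorphism, for instance one which interlaces binary digits, then the resulting classifier is universally consistent, even for $m=1$.

Such a map is necessarily discontinuous, so that an arbitrarily small error of measurement can cause a large change in the reduced datapoint. As noted in \cite{pestov:13}, the reductions in ordinary use are continuous, and most often Lipschitz. A continuous map into a lower dimension must identify some two points, and it fails if the data are concentrated at those points and labelled differently. But this is a very degenerate distribution. Can one continuous reduction, fixed in advance, serve all distributions that are reasonably spread out? And how regular can it be?

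The known results on regular reductions run in a different direction. If a measure is concentrated on a set of zero $m$-dimensional Hausdorff measure, then almost every linear map into $\R^m$ is one-to-one on a set of full measure \cite{BGS}; see also \cite{ABDKR}. The $k$-NN classifier after a random projection of a manifold is analysed in \cite{RB}. Here the map is random, and the target dimension has to exceed the dimension of the data. In analog compression \cite{WV} one also studies reductions with a regular \emph{inverse}. We put no condition on the inverse, because the classifier never uses it.

Our first main result (Theorem \ref{t:manifold}) is that, for data with a density on a manifold, only the Lipschitz condition itself stands in the way. Let $\omega$ be any modulus of continuity with $\omega(t)/t\to\infty$ as $t\to 0$. There is one function $f\colon\R^d\to\R$ with modulus $\omega$ which works for all densities on all $C^1$ submanifolds of all positive dimensions. If $f$ may be chosen at random, independently of the data, then it works for every distribution, in any complete separable metric space (Theorem \ref{t:random}). Both statements are false for Lipschitz maps $\R^d\to\R^{d-1}$.

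For a fixed map and general distributions there is a real obstruction, and our second main result (Theorem \ref{t:main}) locates it exactly. Set
\begin{equation}
\label{eq:s}
s(d,m,\alpha)=
\begin{cases}
d-m(1-\alpha), & 1/2\leq\alpha\leq 1,\\
d-m/2, & 0\leq\alpha\leq 1/2,\ m\text{ even},\\
d-(m+1)/2+\alpha, & 0\leq\alpha\leq 1/2,\ m\text{ odd}.
\end{cases}
\end{equation}
For $\alpha<1$, a suitable $\alpha$-H\"older map $\R^d\to\R^m$ preserves consistency under every distribution of dimension greater than $s(d,m,\alpha)$. At the critical dimension, every $\alpha$-H\"older map turns some linearly separable problem into pure noise. In geometric terms, $s(d,m,\alpha)$ is the least Hausdorff dimension of a set outside of which an $\alpha$-H\"older map can be one-to-one. Thus the target dimension needed by a fixed reduction is governed by the \emph{codimension} of the data.

Several of the tools are classical. Functions taking distinct constant values on the cells of finer and finer grids go back to Kolmogorov's superposition theorem \cite{kolmogorov}, and their construction by Baire category can be found in \cite{kahane}. Cells whose boundaries are negligible for a whole family of measures are familiar from the small boundary property in dynamics \cite{LW}. The case $\alpha=0$ of Theorem \ref{t:main} rests on Hurewicz's generic embedding theorem \cite{HW} and the van Kampen--Flores theorem \cite{matousek}. Level sets of typical continuous and H\"older maps are studied in \cite{kirchheim,BMV}. We are not aware of an earlier appearance of the formula (\ref{eq:s}), with its change of regime at $\alpha=1/2$.

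After recalling the learning model, we take up the two main results in turn.

\section{Stone's theorem and lossless reductions}

Let $(\Omega,\rho)$ be a complete separable metric space. A learning problem is the law of a random pair $(X,Y)\in\Omega\times\{0,1\}$, and $\mu$ will always denote the law of $X$. The \emph{error} of a Borel classifier $T\colon\Omega\to\{0,1\}$ is $P\{T(X)\neq Y\}$, and the infimum of such errors is the \emph{Bayes error}. A learning rule is \emph{consistent} if the error of the classifier which it builds from $n$ independent copies of $(X,Y)$ tends to the Bayes error in probability. In the $k$-NN rule, we always assume that $k\to\infty$ and $k/n\to 0$, and we break distance ties at random.

\begin{theorem}[Stone \cite{stone:77}; see also \cite{DGL}]
The $k$-NN rule is consistent for every learning problem in $\R^m$.
\end{theorem}

Given a Borel map $f\colon\Omega\to\R^m$, the \emph{reduced $k$-NN classifier} labels a point $x$ by applying the $k$-NN rule to $f(x)$ and the sample $(f(X_i),Y_i)_{i\leq n}$.

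\begin{definition}
The map $f$ is \emph{lossless} for $\mu$ if it is one-to-one on a Borel set of full $\mu$-measure.
\end{definition}

The following is Theorem 7.1 of \cite{pestov:13}, with a null set discarded.

\begin{lemma}
\label{l:lossless}
If $f$ is lossless for $\mu$, then the reduced $k$-NN classifier is consistent, whatever the conditional law of $Y$.
\end{lemma}

\begin{proof}
By the Lusin--Souslin theorem (\cite{kechris}, 15.1 and 15.2), there is a Borel map $h\colon\R^m\to\Omega$ with $h(f(X))=X$ almost surely. Hence $(X,Y)$ and $(f(X),Y)$ have the same Bayes error. Apply Stone's theorem to the latter pair. \qed
\end{proof}

We write $\I^d$ for the unit cube, $B_\e(x)$ for a closed ball, and $\pi_I$ for the projection onto the coordinates listed in a set $I$. Topological dimension is denoted by $\dim$, and Hausdorff dimension by $\dim_H$. A map is \emph{$\alpha$-H\"older} if it is continuous and
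\[[f]_\alpha=\sup_{x\neq y}\frac{\norm{f(x)-f(y)}}{\norm{x-y}^{\alpha}}<\infty.\]
So $\alpha=1$ means Lipschitz, and $\alpha=0$ means continuous and bounded.

\section{Almost Lipschitz reductions to the line}

\subsection{Statement of results}

Fix a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ such that $\omega(t)\to 0$ and $\omega(t)/t\to\infty$ as $t\to 0$. An example is $t\log(e+1/t)$. A function $f$ \emph{has modulus} $\omega$ if $|f(x)-f(y)|\leq\omega(\rho(x,y))$ for all $x\neq y$.

\begin{theorem}
\label{t:manifold}
There are a function $f\colon\R^d\to\R$ with modulus $\omega$ and a Borel set $N$ such that $f$ is one-to-one outside of $N$, and $N$ has zero volume in every $C^1$ submanifold of $\R^d$ of positive dimension.

Consequently, the reduced $k$-NN classifier is consistent whenever $\mu$ has a density on such a submanifold, or is a countable mixture of such measures.
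\end{theorem}

\begin{theorem}
\label{t:random}
On every complete separable metric space $\Omega$ there is a jointly measurable random function $f\colon\Omega\to\R$ with modulus $\omega$ which, for each $\mu$, is almost surely lossless. If $f$ is drawn independently of the data, the reduced $k$-NN classifier is universally consistent.
\end{theorem}

\begin{remark}
Theorem \ref{t:random} covers $\ell^2$, where the $k$-NN rule with the original distance is not universally consistent \cite{CG,pestov:25}.
\end{remark}

\subsection{Successive rounding}

Both functions are built in the same way. Choose a countable family of pairs $(U,V)$ of balls in $\Omega$ with $\dist(U,V)>0$, such that each pair of distinct points lies in some $U\times V$. List the family as $(U_j,V_j)_{j\geq1}$, repeating every member infinitely often. Let $\chi_j\colon\Omega\to[0,1]$ be a Lipschitz function equal to $0$ on $U_j$ and to $1$ on $V_j$.

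Say that $u\colon\Omega\to\R$ is a \emph{$(\delta,L)$-rounding of a function $g$ outside of a set $W$} if $|u|\leq2\delta$, $u$ is $L$-Lipschitz, and $g+u$ takes values in $\delta\Z$ outside of $W$.

\begin{lemma}
\label{l:round}
There are numbers $\eta_j(L)\in(0,1]$ with the following property. Suppose that $f_0=0$ and
\[f_j=f_{j-1}+u_j+\tfrac12\delta_j\chi_j,\]
where $u_j$ is a $(\delta_j,L_j)$-rounding of $f_{j-1}$ outside of $W_j$, and
\[0<\delta_j\leq\eta_j(L_j),\qquad\delta_{j+1}\leq\delta_j/25.\]
Then $f=\lim f_j$ has modulus $\omega$ and is one-to-one outside of $\limsup_jW_j$.
\end{lemma}

\begin{proof}
Given $j$ and $L$, choose $r>0$ such that $(L+\Lip\,\chi_j)t\leq2^{-j}\omega(t)$ for $t\leq r$, and put $\eta_j(L)=\min\{1,2^{-j}\omega(r)/6\}$. The difference $f_j-f_{j-1}$ is $(L_j+\Lip\,\chi_j)$-Lipschitz and is bounded by $3\delta_j$. Using the first fact at distances up to $r$ and the second at larger distances, we see that it has modulus $2^{-j}\omega$. So $f$ has modulus $\omega$. Also,
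\[|f-f_j|\leq3\sum_{i>j}\delta_i\leq\delta_j/8.\]

Let $x\neq y$ lie outside of $\limsup W_j$. For some $j$ we have $x\in U_j\setminus W_j$ and $y\in V_j\setminus W_j$. Then $f_j(x)\in\delta_j\Z$ and $f_j(y)\in\delta_j(\Z+1/2)$, whence $|f(x)-f(y)|\geq\delta_j/4$. \qed
\end{proof}

In order to apply the lemma, we need roundings whose Lipschitz constant does not depend on $\delta$.

\subsection{Proof of Theorem \ref{t:random}}

Denote by $\{t\}$ the fractional part of $t$, and let
\[\psi_j(t)=\lfloor t\rfloor+\min\{1,2^j\{t\}\}.\]
This function is $2^j$-Lipschitz, differs from $t$ by at most $1$, and has an integer value if $\{t\}\geq2^{-j}$. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[0,1]$. Put
\[u_j=\delta_j\psi_j(f_{j-1}/\delta_j+\xi_j)-f_{j-1},\qquad
W_j=\bigl\{x\colon\{f_{j-1}(x)/\delta_j+\xi_j\}<2^{-j}\bigr\}.\]
By induction, $f_{j-1}$ is $\Lambda_j$-Lipschitz for a non-random $\Lambda_j$. Then $u_j$ is a $(\delta_j,L_j)$-rounding outside of $W_j$, with $L_j=(2^j+1)\Lambda_j$. So we can choose non-random $\delta_j$ as required in Lemma \ref{l:round}.

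Since $f_{j-1}$ is independent of $\xi_j$, each point belongs to $W_j$ with probability $2^{-j}$. For any $\mu$, the expectation of $\sum_j\mu(W_j)$ is therefore $1$, and $\mu(\limsup W_j)=0$ almost surely. Consistency follows from Lemma \ref{l:lossless} by conditioning on $f$. \qed

\subsection{Proof of Theorem \ref{t:manifold}}

We will replace the random shifts with a grid whose walls are so rough that no Lipschitz curve can run along them. Let $\tau(t)=\dist(t,\Z)$, let $l(i)\in\{1,\ldots,d\}$ be congruent to $i$ modulo $d$, and define
\[w(x)=\sum_{i=1}^\infty5^{-i}\tau\bigl(25^ix_{l(i)}\bigr),\qquad
\Sigma=\{x\in\R^d\colon x_l+w(x)\in\Z\text{ for some }l\}.\]
The function $w$ is of Weierstrass--Takagi type. It is $\Z^d$-periodic and $1/2$-H\"older, and $0\leq w\leq1/8$. The set $\Sigma$ is closed and $\Z^d$-periodic.

Denote by $\mathscr C_j$ the family of all $j$-Lipschitz curves $\gamma\colon\R\to\R^d$ such that $\gamma_l(t)\equiv t$ for some coordinate $l$.

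\begin{lemma}
\label{l:rough}
If $\gamma\in\mathscr C_j$, then $\gamma^{-1}(\Sigma)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Otherwise some function $x_l+w(x)$ is constant on $\gamma(E)$, where $E$ has positive measure. Let $t_0\in E$ be a density point at which $\gamma$ is differentiable. Put $x=\gamma(t_0)$ and $v=\gamma'(t_0)$, and note that $v\neq0$. As $h\to0$, the point $x+hv$ is within $o(h)$ of a point of $\gamma(E)$, at which $w$ differs from $w(x)$ by $O(h)$. Since $w$ is $1/2$-H\"older,
\begin{equation}
\label{eq:flat}
w(x+hv)-w(x)=o(|h|^{1/2}).
\end{equation}
Rescale $v$ so that $\max_l|v_l|=1$. There are infinitely many $i$ with $|v_{l(i)}|=1$. For each of them take $h=\pm25^{-i}/4$, with the sign chosen so that the $i$-th term of $w$ is affine between $x$ and $x+hv$. This term changes by $5^{-i}/4$. The earlier terms together change by at most $5^{-i}/16$, and the later ones by at most $5^{-i}/8$. So $w$ changes by at least $5^{-i}/16=|h|^{1/2}/8$, contradicting (\ref{eq:flat}). \qed
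\end{proof}

For each $j$ there is a $c_j\in(0,1)$ such that the open $c_j$-neighbourhood $O_j$ of $\Sigma$ satisfies
\begin{equation}
\label{eq:thin}
\bigl|\{t\in[0,1]\colon\gamma(t)\in O_j\}\bigr|\leq4^{-j}\quad\text{for all }\gamma\in\mathscr C_j.
\end{equation}
Indeed, otherwise take curves violating (\ref{eq:thin}) for a sequence of radii tending to $0$. By periodicity we may assume that they have $\gamma(0)\in\I^d$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a member of $\mathscr C_j$. During $[0,1]$ this curve spends time at least $4^{-j}$ in every $\e$-neighbourhood of $\Sigma$, and hence in $\Sigma$. This contradicts Lemma \ref{l:rough}.

By periodicity, (\ref{eq:thin}) holds on every interval between consecutive integers. The family $\mathscr C_j$ is preserved by the rescaling $\gamma\mapsto\gamma(\lambda\,\cdot)/\lambda$. Therefore, for $0<\lambda\leq1$ and $\gamma\in\mathscr C_j$,
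\begin{equation}
\label{eq:thin2}
\bigl|\{t\in[-j,j]\colon\gamma(t)\in\lambda O_j\}\bigr|\leq(2j+2)4^{-j}.
\end{equation}

Define $\Pi\colon\R^d\to\Z^d$ by $\Pi(x)_l=\lfloor x_l+w(x)\rfloor$. Then $\norm{\Pi(x)-x}\leq\sqrt d$. If $x\notin O_j$ and $\norm{x-y}<c_j$, the segment from $x$ to $y$ misses $\Sigma$, and so $\Pi(x)=\Pi(y)$.

Suppose that $f_{j-1}$ has been built and is $\Lambda$-Lipschitz, $\Lambda\geq1$. For $\delta\leq1$ put $\lambda=\delta/(\Lambda\sqrt d)$, and define, outside of $\lambda O_j$,
\[u(x)=\delta\left\lfloor f_{j-1}\bigl(\lambda\Pi(x/\lambda)\bigr)/\delta\right\rfloor-f_{j-1}(x).\]
We have $|u|\leq2\delta$. The first summand has the same value at any two points less than $c_j\lambda$ apart. Hence $u$ is Lipschitz with the constant
\[L_j=4\delta/(c_j\lambda)=4\Lambda\sqrt d/c_j,\]
which does not depend on $\delta$. Extend $u$ to $\R^d$ with the same two bounds. We obtain a $(\delta,L_j)$-rounding of $f_{j-1}$ outside of $W_j=\lambda O_j$, and can choose $\delta=\delta_j$ as required in Lemma \ref{l:round}.

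The limit function has modulus $\omega$ and is one-to-one outside of $N=\limsup W_j$. The families $\mathscr C_j$ increase with $j$. By (\ref{eq:thin2}) and the Borel--Cantelli lemma, $\gamma^{-1}(N)$ is a null set for every $\gamma\in\bigcup_j\mathscr C_j$. Finally, a $C^1$ submanifold of positive dimension is locally the graph of a Lipschitz map over a box in some of the coordinates. Fixing all of these coordinates but one gives an arc of a curve from $\bigcup_j\mathscr C_j$. By Fubini's theorem, $N$ has zero volume in the submanifold. \qed

\section{The critical dimension}

We now turn to distributions which need not live on manifolds.

\begin{definition}
A probability measure $\mu$ on $\R^d$ is \emph{$t$-diffuse} if there is a constant $C$ such that $\mu(B_\e(x))\leq C\e^t$ for all $x$ and all $\e>0$.
\end{definition}

This is the usual Frostman condition. A $t$-diffuse measure is also diffuse with every smaller exponent, and it vanishes on sets of zero $t$-dimensional Hausdorff measure. Being $d$-diffuse means having a bounded density.

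It will be convenient to rewrite (\ref{eq:s}) as a maximum over integers $p$:
\begin{equation}
\label{eq:max}
s(d,m,\alpha)=d-m+\max_{0\leq p\leq m/2}\bigl(p+\alpha(m-2p)\bigr).
\end{equation}
The following is the central result of the article.

\begin{theorem}
\label{t:main}
Let $1\leq m<d$, $0\leq\alpha\leq1$, and $s=s(d,m,\alpha)$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, there is an $\alpha$-H\"older map $f\colon\R^d\to\R^m$ which is one-to-one outside of a Borel set of Hausdorff dimension at most $s$. In particular, the reduced $k$-NN classifier is consistent whenever $\mu$ is $t$-diffuse for some $t>s$.
\item[(b)] For every $\alpha$-H\"older map $f\colon\I^d\to\R^m$ there is a learning problem in $\I^d$ such that $\mu$ is $s$-diffuse, the two classes are equally likely and lie in disjoint closed balls, and $Y$ is independent of $f(X)$. Thus the Bayes error is $0$, while every classifier of the form $T\circ f$ has error $1/2$.
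\end{enumerate}
\end{theorem}

\begin{remark}
By (b) and the proof of Lemma \ref{l:lossless}, a set outside of which an $\alpha$-H\"older map is one-to-one must have positive $s$-dimensional Hausdorff measure. So the dimension in (a) is exactly $s$.
\end{remark}

\begin{corollary}
\label{c:codim}
Let $0\leq\alpha<1$, and let $c$ be an integer, $0\leq c<d$. The least $m\geq1$ for which some $\alpha$-H\"older map $\R^d\to\R^m$ is lossless for all $(d-c)$-diffuse measures is
\[\min\left\{d,\ 1+\max\left\{2c,\left\lfloor\frac c{1-\alpha}\right\rfloor\right\}\right\}.\]
\end{corollary}

\begin{proof}
For $m=d$, use a bounded Lipschitz injection. For $m<d$, such a map exists if and only if $s(d,m,\alpha)<d-c$. The maximum in (\ref{eq:max}) is attained at $p=0$ or at $p=\lfloor m/2\rfloor$. These two values give the conditions $m(1-\alpha)>c$ and $m\geq2c+1$. \qed
\end{proof}

So for $\alpha\leq1/2$ and large $d$ we meet the number $2c+1$ from the classical embedding theorems, with codimension in the place of dimension.

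\section{Cantor staircases: proof of Theorem \ref{t:main}(a)}

\subsection{Two shifted staircases}

Let $0<\beta<1$, and let $C\subseteq[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\beta}$. It can be covered by $O(\e^{-\beta})$ intervals of length $\e$. Let $\phi$ be its Cantor function, extended to $\R$ by $\phi(t+1)=\phi(t)+1$. The function $\phi(t)-t$ is periodic and $\beta$-H\"older, and vanishes at $0$. Outside of $C+\Z$, the values of $\phi$ are dyadic rationals. Every other value is taken exactly once, at a point of $C+\Z$.

We apply $\phi$ to vectors coordinatewise, and write $\mathbf 1=(1,\ldots,1)$.

\begin{lemma}
\label{l:stairs}
There is a set $E\subseteq\R^m$ with $\dim_H(E\times\R^{d-m})\leq s(d,m,\beta)$ such that
\[\phi(u)=\phi(v)+\sqrt2\,\mathbf 1\quad\text{implies}\quad u\in E\text{ or }v\in E.\]
\end{lemma}

\begin{proof}
Let $D$ be the countable set of all $t$ for which one of the numbers $\phi(t)\pm\sqrt2$ is a dyadic rational. Let $E$ be the union of the sets
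\[\R^P\times D^Q\times(C+\Z)^R\]
over all partitions of $\{1,\ldots,m\}$ into sets $P,Q,R$ with $|P|\leq|Q|$. The product of such a set with $\R^{d-m}$ has Hausdorff dimension at most $d-m+|P|+\beta|R|$. Since $|R|\leq m-2|P|$, the bound follows from (\ref{eq:max}).

Suppose that $u,v$ satisfy the equation. Let $P$ consist of those $i$ for which $\phi(u_i)$ is dyadic, and $Q$ of those for which $\phi(v_i)$ is dyadic. The two sets are disjoint. We have $u_i\in D$ for $i\in Q$ and $v_i\in D$ for $i\in P$, while for the remaining indices both $u_i$ and $v_i$ are in $C+\Z$. So $u\in E$ if $|P|\leq|Q|$, and $v\in E$ otherwise. \qed
\end{proof}

\subsection{The category argument}

Let $\mathscr H$ be the closure of the compactly supported Lipschitz maps $\R^d\to\R^m$ in the norm $\norm f_\infty+[f]_\alpha$. It is a Banach space of $\alpha$-H\"older maps. We will show that a generic element of $\mathscr H$ has the required property.

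For $\alpha<\beta\leq1$ one has
\begin{equation}
\label{eq:interp}
[g]_\alpha\leq(2\norm g_\infty)^{1-\alpha/\beta}[g]_\beta^{\alpha/\beta}.
\end{equation}
So a uniformly convergent sequence with bounded $\beta$-seminorms converges in our norm. Applying this to mollifications, we see that $\mathscr H$ contains every compactly supported $\beta$-H\"older map.

Let $U,V$ be disjoint closed balls with rational centres and radii, and let $j\geq1$. Call a set \emph{$j$-small} if it is a countable union of open balls whose radii satisfy $\sum_ir_i^{s+1/j}<2^{-j}$. Put
\[\mathscr G(U,V,j)=\{f\in\mathscr H\colon f(U\setminus W)\cap f(V\setminus W)=\emptyset\text{ for some $j$-small }W\}.\]
This set is open, because $U\setminus W$ and $V\setminus W$ are compact.

To show that it is dense, start with a compactly supported Lipschitz map. Its piecewise affine interpolations on the standard triangulations of finer and finer cubic grids have bounded Lipschitz constants. By (\ref{eq:interp}) they converge to it in $\mathscr H$. To such an interpolation add $\e\zeta(x)(x_1,\ldots,x_m)$, where $\zeta$ is a compactly supported Lipschitz function equal to $1$ on $U\cup V$. For all but finitely many $\e$, each affine piece over $U\cup V$ now has rank $m$. Hence it suffices to approximate a compactly supported Lipschitz map $g$ such that $U\cup V$ is covered by finitely many sets, on each of which $g$ agrees with an affine surjection onto $\R^m$.

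Choose $\beta\in(\alpha,1)$ with $s(d,m,\beta)<s+1/j$, and take the corresponding $\phi$ and $E$. Let $\chi$ be a compactly supported Lipschitz function equal to $0$ on $U$ and to $1$ on $V$. Define
\[g_\delta=\delta\phi(g/\delta)+\sqrt2\,\delta\chi\mathbf 1.\]
The difference $g_\delta-g$ has compact support, its supremum norm is $O(\delta)$, and its $\beta$-seminorm is $O(\delta^{1-\beta})$. So $g_\delta\in\mathscr H$, and $g_\delta\to g$ as $\delta\to0$.

If $a\in U$, $b\in V$ and $g_\delta(a)=g_\delta(b)$, then by Lemma \ref{l:stairs} one of $a,b$ belongs to $(U\cup V)\cap g^{-1}(\delta E)$. This set is covered by finitely many affine images of $E\times\R^{d-m}$. Its Hausdorff dimension is thus less than $s+1/j$, and it is contained in a $j$-small set. We conclude that $g_\delta\in\mathscr G(U,V,j)$, which proves density.

By Baire's theorem, a generic $f\in\mathscr H$ belongs to all the sets $\mathscr G(U,V,j)$. Let $W(U,V,j)$ be the corresponding $j$-small sets, and
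\[N=\bigcup_{U,V}\limsup_{j\to\infty}W(U,V,j).\]
Two distinct points outside of $N$ lie in $U\setminus W(U,V,j)$ and $V\setminus W(U,V,j)$ for some $U,V,j$, so their images differ. Let $t>s$. For all large $j_0$, the balls forming the sets $W(U,V,j)$, $j\geq j_0$, cover the upper limit and satisfy $\sum r_i^t\leq2^{1-j_0}$. Hence $\dim_HN\leq s$. The statement about consistency follows from Lemma \ref{l:lossless}. \qed

\section{Collisions: proof of Theorem \ref{t:main}(b)}

Fix an $\alpha$-H\"older map $f\colon\I^d\to\R^m$. A \emph{$t$-collision} is a pair $(A,B)$ of random points of $\I^d$, each with a $t$-diffuse law, such that almost surely
\[A\neq B\quad\text{and}\quad f(A)=f(B).\]
We will construct collisions in two ways, one for each of the extreme values of $p$ in (\ref{eq:max}). All choices below are made from the nonempty sections of a compact subset of a Euclidean space. Taking the lexicographically least point makes them Borel.

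\subsection{Collisions along fibres}

We need two facts from dimension theory (\cite{HW}, Theorem VI~8 and Chapter III).
\begin{enumerate}
\item[(D1)] A compact metric space of finite dimension $\ell\geq1$ contains an $\ell$-dimensional \emph{Cantor manifold}, that is, a compact set of dimension $\ell$ which remains connected after the removal of any closed subset of dimension at most $\ell-2$.
\item[(D2)] The set of points of $\R^d$ with at most $\ell-1$ rational coordinates has dimension at most $\ell-1$.
\end{enumerate}
The next lemma is a coordinate version of the theorems of Hurewicz and Va\u{\i}n\v{s}te\u{\i}n on maps which lower dimension (see \cite{engelking}). A \emph{box} is a product of nondegenerate closed intervals with rational endpoints. The empty product is a single point.

\begin{lemma}
\label{l:slice}
Let $K\subseteq\R^d$ be compact, $\dim K\geq\ell>m\geq0$, and let $g\colon K\to\R^m$ be continuous. There are sets $I\subseteq\{1,\ldots,d\}$ and $J\subseteq\{1,\ldots,m\}$ with $|I|+|J|=\ell$, and boxes $Q\subseteq\R^I$ and $Q'\subseteq\R^J$, with the following property. For every $v\in Q'$ there is a $y\in\R^m$ such that
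\[\pi_J(y)=v\quad\text{and}\quad\pi_I(g^{-1}(y))\supseteq Q.\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ the claim, due to N\"obeling, is that $\pi_I(K)$ has nonempty interior for some $I$ with $|I|=\ell$. If all these projections were nowhere dense, then by Baire's theorem some translate of $K$ would contain no point with $\ell$ rational coordinates. This contradicts (D2).

Let $m\geq1$. By (D1), we may replace $K$ with a Cantor manifold of dimension at least $\ell$. If the last coordinate $g_m$ is constant on $K$, apply the induction hypothesis to the other coordinates. Otherwise, for each $t$ strictly between the extreme values of $g_m$, the set $K_t=g_m^{-1}(t)$ disconnects $K$. So $\dim K_t\geq\ell-1$, and the induction hypothesis applies to $K_t$, $\ell-1$ and $(g_1,\ldots,g_{m-1})$.

There are countably many possible quadruples $(I,J,Q,Q')$. By compactness, the set of $t$ for which a given quadruple works is closed. By Baire's theorem, one of these sets contains a box $L\subseteq\R$. The quadruple $(I,J\cup\{m\},Q,Q'\times L)$ then works for $g$. \qed
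\end{proof}

\begin{lemma}
\label{l:first}
The map $f$ has a $(d-m(1-\alpha))$-collision.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:slice} to $f$, with $K=\I^d$ and $\ell=d$. Put $r=|J|\leq m$. Draw $v$ uniformly from $Q'$ and select a corresponding $y$. Independently draw $u,u'$ uniformly from $Q$, and select $A,B\in f^{-1}(y)$ with $\pi_I(A)=u$ and $\pi_I(B)=u'$. Since $|I|=d-r\geq1$, we have $A\neq B$ almost surely.

Let $S=B_\e(x)\cap\I^d$, where $\e\leq1$. If $A\in S$, then $u\in\pi_I(S)$ and $v\in\pi_J(f(S))$. These sets have diameters $O(\e)$ and $O(\e^\alpha)$. Therefore
\[P\{A\in S\}=O(\e^{d-r+\alpha r})=O(\e^{d-m(1-\alpha)}).\]
The same holds for $B$. \qed
\end{proof}

\subsection{Collisions on a moving polyhedron}

Here we adapt the proof of the van Kampen--Flores theorem in which an extra odd function restricts the faces involved (cf. \cite{BFZ,matousek}). The polyhedron will then be translated at random. Recall the Borsuk--Ulam theorem: an odd continuous map from the sphere $S^\ell$ to $\R^\ell$ has a zero.

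\begin{lemma}
\label{l:second}
Let $q=\lceil m/2\rceil$. The map $f$ has a $(d-q)$-collision if $m$ is even, and a $(d-q+\alpha)$-collision if $m$ is odd.
\end{lemma}

\begin{proof}
Choose points $v_1,\ldots,v_{2q+3}$ in general position in the cube $H=[0,1/2]^d$. Let $K$ be the union of all simplices spanned by at most $q+1$ of them. The set
\[\mathbb S=\Bigl\{z\in\R^{2q+3}\colon\sum z_i=0,\ \sum|z_i|=2\Bigr\}\]
is a centrally symmetric sphere of dimension $2q+1$. For $z\in\mathbb S$ define the convex combination
\[a(z)=\sum_i\max\{z_i,0\}\,v_i.\]
The median of the coordinates of $z$ is an odd continuous function on $\mathbb S$. Let $Z$ be its zero set. A point $z\in Z$ has at most $q+1$ positive and at most $q+1$ negative coordinates, so both $a(z)$ and $a(-z)$ lie in $K$.

Let $Z_0=\{z\in Z\colon a(z)=a(-z)\}$. Since $a(z)-a(-z)=\sum z_iv_i$, an element of $Z_0$ is an affine dependence among at most $2q+2$ of the points $v_i$. We have $d\geq m+1\geq2q$. If $d\geq2q+1$, which is always the case for even $m$, then $Z_0$ is empty. If $d=2q$, then any $2q+2$ of the points have only one dependence up to a scalar, so $Z_0$ is finite.

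For $t\in H$ consider the compact symmetric set
\[C_t=\{z\in Z\colon f(a(z)+t)=f(a(-z)+t)\}.\]
It is the zero set of an odd continuous map $\mathbb S\to\R^{m+1}$. Below, $S=B_\e(x)\cap\I^d$ with $\e\leq1$. We will use that $K+t$ meets $S$ only if $t\in S-K$, and that $S-K$ has volume $O(\e^{d-q})$.

\smallskip
\emph{Even case, $m=2q$.} By the Borsuk--Ulam theorem, $C_t\neq\emptyset$. Draw $t$ uniformly from $H$, select $z\in C_t$, and put
\begin{equation}
\label{eq:AB}
A=a(z)+t,\qquad B=a(-z)+t.
\end{equation}
These points are distinct, have the same image, and belong to $K+t$. So they form a $(d-q)$-collision.

\smallskip
\emph{Odd case, $m=2q-1$.} Now there is one equation to spare. Any odd continuous real function on $C_t$ extends to an odd continuous function on $\mathbb S$, by Tietze's theorem and taking the odd part. By the Borsuk--Ulam theorem, it must vanish somewhere on $C_t$.

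It follows that $C_t$ has a connected component $\Gamma$ with $\Gamma=-\Gamma$. Indeed, otherwise each component has an open and closed neighbourhood $O$ in $C_t$ with $O\cap(-O)=\emptyset$. Finitely many such sets $O_i$ cover $C_t$, and then $\sum_i3^{-i}(1_{O_i}-1_{-O_i})$ is an odd continuous function without zeros.

The set $\Gamma$ is infinite, so it is not contained in $Z_0$. Hence the connected set $a(\Gamma)+t$ has more than one point. Depending on whether $f$ is non-constant or constant on this set, one of the following holds.
\begin{enumerate}
\item[(i)] There are an index $j$ and a box $L\subseteq\R$ such that the function $z\mapsto f_j(a(z)+t)$ takes on $C_t$ every value in $L$.
\item[(ii)] There are an index $i$ and a box $L\subseteq\R$ such that, for some $y$, the coordinate $x_i$ takes on $(K+t)\cap f^{-1}(y)$ every value in $L$.
\end{enumerate}
For a fixed alternative, index and box, the set of suitable $t$ is compact. These countably many sets cover $H$, so one of them, $H'$, has positive volume. Draw $t$ uniformly from $H'$.

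In case (i), draw $u$ uniformly from $L$, independently of $t$. Select $z\in C_t$ with $f_j(a(z)+t)=u$, and define $A,B$ by (\ref{eq:AB}). For each $t$, only finitely many values of $u$ can lead to $z\in Z_0$. So $A\neq B$ almost surely. If $A\in S$ or $B\in S$, then $t\in S-K$ and $u\in f_j(S)$. This has probability $O(\e^{d-q+\alpha})$.

In case (ii), select a corresponding $y$, and independently draw $u,u'$ uniformly from $L$. Select $A,B\in(K+t)\cap f^{-1}(y)$ with $i$-th coordinates $u$ and $u'$. Again $A\neq B$ almost surely, and each point falls in $S$ with probability $O(\e^{d-q+1})$. This suffices, as $\alpha\leq1$. \qed
\end{proof}

\subsection{End of the proof}

By (\ref{eq:max}), $s$ is the larger of the exponents in Lemmas \ref{l:first} and \ref{l:second}. So there is an $s$-collision $(A,B)$. Since $A\neq B$ almost surely, there are disjoint closed balls $U,V$, with rational centres and radii, such that $P\{A\in U,\ B\in V\}>0$. Condition on this event. The laws of $A$ and $B$ remain $s$-diffuse.

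Let $Y$ be a fair coin independent of $(A,B)$, and put $X=A$ if $Y=0$ and $X=B$ if $Y=1$. The law of $X$ is $s$-diffuse, and the two classes lie in $U$ and $V$. The variable $f(X)=f(A)$ is independent of $Y$. \qed

\begin{remark}
For $\alpha=1$ the points $A,B$ have bounded densities. So Theorem \ref{t:manifold} fails for Lipschitz maps into any $\R^m$, $m<d$. Theorem \ref{t:random} fails as well. Indeed, the indicator of the ball $U$ above cannot agree almost everywhere on $\I^d$ with a function of $f$. There are only countably many such balls. So for any random Lipschitz map there is a fixed problem, with $X$ uniform on $\I^d$ and $Y=1_U(X)$, whose Bayes error after the reduction is positive with positive probability.
\end{remark}

\section{Discussion}

The article \cite{pestov:13} ends by asking what dimension means in statistical learning. If we measure it by the number of real features that a fixed reduction must keep, the answer depends on the regularity required of the features. With Borel features, one is always enough. With Lipschitz features, all $d$ are needed, already for bounded densities. In between, one feature is enough for all densities on manifolds, while the class of all distributions of a given codimension needs the number found in Corollary \ref{c:codim}.

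Our results concern consistency only. The maps we build store information at very small scales, and we claim neither rates of convergence nor any tolerance to noise added after the reduction. It would be interesting to know the largest H\"older exponent of a reduction to the line for which the $k$-NN classifier keeps its usual $d$-dimensional rate of convergence.

Another question concerns problems with $r>2$ classes. A complete loss of information then calls for $r$ distinct points with a common image, and the natural substitute for the van Kampen--Flores theorem is a theorem of Tverberg type. Such theorems are sensitive to whether $r$ is a prime power. We do not know whether the critical dimension is.

\end{document}
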